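\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{On the Total Number of Hyperplanes for Robust Log-Optimal Portfolios:\\ A Staggered Approximation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \textit{distributionally robust log-optimal} portfolio can be computed by linear programming once the logarithm is replaced by supporting hyperplanes. Hsieh determined how many hyperplanes make \textit{each} scenario accurate to within $\varepsilon$. With $m$ scenarios, the total is of order $m/\sqrt{\varepsilon}$. We show that the objective can have the same uniform accuracy with polynomially fewer hyperplanes, because errors cancel when the tangent points are \textit{staggered} across scenarios. For $n$ assets and a box ambiguity set of any relative radius up to one, a constant multiple of
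\[
\min\Big\{\frac{m}{\sqrt\varepsilon},\ \ \frac{m^{3/4}n^{1/4}}{\sqrt\varepsilon}\log^{1/4}\Big(2+\frac{n}{m\varepsilon^2}\Big),\ \ \frac{n}{\varepsilon^2}\Big\}
\]
hyperplanes suffices. When $n$ is at least a fixed positive power of $1/\varepsilon$, this order is optimal, including the logarithm. The lower bound holds already without ambiguity, and against arbitrary piecewise affine functions chosen with full knowledge of the data. We also give an error bound for every polyhedral ambiguity set, and a faster rate for the computed portfolio when there is no ambiguity.
\end{abstract}

{\small \textbf{keywords:} Portfolio Optimization, Kelly Criterion, Distributionally Robust Optimization, Linear Programming, Piecewise Affine Approximation, Lower Bounds.}

\section{Introduction}
A trader who follows the Kelly criterion \cite{kelly} chooses the portfolio that maximizes the expected logarithm of the one-period wealth ratio. If the scenario probabilities are known only to lie in a polyhedron, the worst-case expectation can be maximized by convex programming \cite{sunboyd}. Hsieh \cite{hsieh} turns this convex program into a linear one by replacing $\log(1+x)$ with the minimum of finitely many tangents. Theorem~4.1 of \cite{hsieh} states that a geometric progression of tangent points attains a prescribed error $\varepsilon$ with the fewest hyperplanes. Their number is of order $\varepsilon^{-1/2}$, so a program with $m$ scenarios has about $m\varepsilon^{-1/2}$ hyperplane constraints.

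The method has since been extended to turnover costs and other utilities \cite{hsiehlu}, and to Wasserstein ambiguity \cite{hsiehgan}. The rate $\varepsilon^{-1/2}$ for a single function is classical; see \cite{bhr,rote}, and see \cite{yexie} for the exponential cone. These works control the error one term at a time. The linear program, however, depends on the terms only through a worst-case weighted sum. We therefore ask how many hyperplanes are needed \textit{in total} for this sum to be accurate at every admissible portfolio. For $n$ assets, the answer is of order
\begin{equation}\label{eq:Phi}
\Phi(m,n,\varepsilon):=m\cdot\min\Big\{\varepsilon^{-1/2},\ \big(\chi\log(2+\chi)\big)^{1/4},\ \chi\Big\},\qquad \chi:=\frac{n}{m\varepsilon^2}.
\end{equation}
The first term is the count of \cite{hsieh}. The last, $n/\varepsilon^2$, is the usual number of \textit{scenarios} kept by random sampling; applying \cite{hsieh} to such a sample would take $n/\varepsilon^{5/2}$ hyperplanes. The middle term and its optimality are the core of this paper.

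Several ingredients have earlier sources. Randomly shifting a grid to remove its bias is the \textit{dither} of quantization theory \cite{gray}. Our construction can also be read as a stratified sampling of breakpoints, a device used for ridge function approximation in \cite{makovoz,klusowski}. Those papers bound the error for general mixtures of ridge functions, with an exponent that tends to the Monte Carlo exponent as the dimension grows. Our lower bound builds on the sign-selection argument behind Littlewood's inequality for bilinear forms \cite{littlewood}. Lower bounds of order $n/\varepsilon^2$ are known for the related problem of sketching graph cuts \cite{andoni}.

Another way to shorten the linear program is to give each scenario its own auxiliary variables. Combining \cite{btn} with \cite{fsp} or \cite{yexie} yields a number of inequalities per scenario that is polylogarithmic in $1/\varepsilon$. Such lifted programs are not hyperplane approximations, and they are smaller than ours when $m$ is far below $n/\varepsilon^2$. For $m\ge n/\varepsilon^2$, our lower bound applies to them as well.

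\subsection{Contributions of this Paper}
\begin{itemize}
\item For every polyhedral ambiguity set, staggering retains the guarantee of \cite{hsieh} with no additional hyperplanes. We bound the further gain in terms of the geometry of the set (Theorem~\ref{thm:poly}).
\item For box ambiguity, the worst-case distribution can exploit the staggering. We prevent this with about $\sqrt m$ linear \textit{balance constraints} (Theorem~\ref{thm:box}).
\item Our main result, Theorem~\ref{thm:main}, shows that $O(\Phi)$ hyperplanes suffice for the boxes used in the experiments of \cite{hsieh}. It also shows that $\Omega(\Phi)$ are needed in the worst case when $n\geq\varepsilon^{-\alpha}$ for a fixed $\alpha>0$, even without ambiguity.
\item Without ambiguity, $O(m+\sqrt{mn/\varepsilon})$ hyperplanes suffice if one asks only for an $\varepsilon$-optimal portfolio (Theorem~\ref{thm:fast}).
\end{itemize}

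\section{Problem Formulation}
This section fixes the model and the notion of accuracy, and lists the published results that we use.

\subsection{Scenarios and Admissible Portfolios}
There are $n$ assets and $m$ return scenarios $x^1,\dots,x^m\in\R^n$, not necessarily distinct. The weight vector $K$ ranges over a nonempty polytope $\cK\subset\R^n$, which may encode the leverage, survival and holding constraints of \cite{hsieh}. As there, the approximation is made on a fixed interval: we assume
\[
K^\top x^j\in[x_{\min},x_{\max}]\quad\text{for all }K\in\cK\text{ and all }j,\qquad -1<x_{\min}\le 0<x_{\max}.
\]
Write $f(x):=\log(1+x)$ and $q_j(K):=f(K^\top x^j)$. The interval $I:=[f(x_{\min}),f(x_{\max})]$ has length $\Lambda$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $x_{\min}$ and $x_{\max}$.

\subsection{Polyhedral and Box Ambiguity Sets}
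Let $S_m$ be the probability simplex and let $\cP\subseteq S_m$ be a nonempty polyhedron. The robust log-optimal portfolio problem is
\[
g^*:=\max_{K\in\cK}g(K),\qquad g(K):=\min_{p\in\cP}\sum_{j=1}^m p_jq_j(K).
\]
A \textit{box} is a set $\cP=\{p\in S_m: l\le p\le u\}$ with $0\le l\le u$. Its \textit{mass} is $\kappa:=\sum_ju_j\ge1$. The box $|p_j-\overline p_j|\le\gamma\overline p_j$ with relative radius $\gamma\in[0,1]$ has $\kappa=1+\gamma\le2$. The case $l=u=\overline p$ is that of \textit{no ambiguity}.

By a halfspace we mean a set $H=\{x:a^\top x\le t\}$, where $a=0$ is allowed. Define $w^H\in\R^m$ by $w^H_j:=u_j$ if $x^j\in H$, and $w^H_j:=l_j$ otherwise. The next lemma is the familiar greedy solution of a linear program over a box.

\begin{lemma}[Worst-Case Distribution in a Box]\label{lem:worst}
Let $\cP$ be a box and $K\in\cK$. There are $\nu\in\R$ and $p^K\in\cP$ such that $p^K$ is a convex combination of two vectors $w^H$, with $p^K_j=u_j$ when $q_j(K)<\nu$ and $p^K_j=l_j$ when $q_j(K)>\nu$. For all nondecreasing functions $F_1,\dots,F_m$ and all $p\in\cP$,
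\begin{equation}\label{eq:exchange}
\sum_j(p_j-p^K_j)\big(F_j(q_j(K))-F_j(\nu)\big)\ge0 .
\end{equation}
In particular, $g(K)=\sum_jp^K_jq_j(K)$.
\end{lemma}

\begin{proof}
The sets $\{j:q_j(K)<\nu\}$ and $\{j:q_j(K)\le\nu\}$ are cut out of the finite scenario list by halfspaces. Let $w^-$ and $w^+$ be the corresponding vectors. Since $\sum l_j\le1\le\sum u_j$, one of the values $\nu=q_i(K)$ gives $\sum w_j^-\le1\le\sum w_j^+$. Let $p^K$ be a convex combination of $w^-$ and $w^+$ with sum one. Every term of \eqref{eq:exchange} is then nonnegative. Taking $F_j(s)=s$ gives the last claim.
\end{proof}

\subsection{The Linear Program and Its Accuracy}
We use Problem~3.1 of \cite{hsieh}, but let the hyperplanes depend on the scenario.

\begin{problem}[Scenario-Dependent Hyperplane Approximation]\label{prob:lp}
Given functions $\hat f_j(x)=\min_{r\le M_j}(a_{jr}x+b_{jr})$ and a nonempty polyhedron $\widehat\cP=\{p\in S_m:\hat Ap\le\hat d\}$, solve
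\begin{align*}
&\max_{K,\lambda,Z,W}\ W-\lambda^\top\hat d\\
&\text{s.t. } K\in\cK,\quad\lambda\ge0,\quad W\le Z_j+(\hat A^\top\lambda)_j,\quad j=1,\dots,m;\\
&\phantom{\text{s.t. }} Z_j\le a_{jr}K^\top x^j+b_{jr},\quad j=1,\dots,m,\ \ r=1,\dots,M_j.
\end{align*}
\end{problem}

The total number of hyperplanes is $\sum_jM_j$. By linear programming duality, the optimal value for fixed $K$ is
\[
\hat g(K):=\min_{p\in\widehat\cP}\sum_jp_j\hat f_j(K^\top x^j).
\]
We call the program \textit{$\varepsilon$-accurate} if $|\hat g-g|\le\varepsilon$ on $\cK$. This is the guarantee that the tolerance in \cite{hsieh} gives for the objective. It implies that every optimal $K$ is $2\varepsilon$-optimal for $g$, and it persists when further trading constraints are added.

\subsection{Probabilistic Tools}
Besides Hoeffding's inequality and the symmetrization and contraction inequalities, we use the following facts. The constants in them are absolute.
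\begin{itemize}
\item[(F1)] \cite[Theorem 8.1.6]{vershynin}. Let $(Y_a)$ be a separable process on a pseudometric space with covering numbers $\mathcal N(\delta)$. Suppose $\Pr(|Y_a-Y_b|>t\operatorname{dist}(a,b))\le2e^{-t^2/4}$ for all $a,b$ and $t>0$. Then, with probability at least $1-2e^{-t^2}$,
\[
\sup_{a,b}|Y_a-Y_b|\le C\Big(\int_0^{\rm diam}\sqrt{\log\mathcal N(\delta)}\,d\delta+t\cdot{\rm diam}\Big).
\]
\item[(F2)] \cite[Theorems 8.3.18 and 8.3.23]{vershynin}, applied to halfspaces. Let $\pi$ be a probability measure on $\R^d$. For $0<\delta\le1$, the halfspaces have a $\delta$-net of size at most $(2/\delta)^{Cd}$ in the distance $\pi(H\triangle H')$. For every $m'\geq1$, there are $m'$ points of the support whose empirical measure agrees with $\pi$ on all halfspaces to within $C\sqrt{d/m'}$.
\item[(F3)] \cite[Theorem 6.10]{blm}. A convex $1$-Lipschitz function $Y$ of independent variables in $[0,1]$ satisfies $\Pr(Y>\E Y+t)\le e^{-t^2/2}$.
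\item[(F4)] \cite[Theorem 9.22]{odonnell}. A polynomial $B$ of degree at most $k$ in independent uniform bits satisfies $\E|B|\ge e^{-k}(\E B^2)^{1/2}$.
\end{itemize}

\section{Staggered Hyperplane Approximation}
We now construct the hyperplanes and bound the error for a given spacing.

\subsection{Idea of Staggering}
Put $s=\log(1+x)$ and $\varphi(r):=e^r-1-r$. The tangent to $f$ at the point $e^t-1$ is
\[
t-1+e^{-t}(1+x)=s+\varphi(s-t).
\]
If $t$ runs over an arithmetic progression, the error of the lowest tangent is therefore periodic in $s$. Shifting the progression at random makes the expected error the same at every $x$, and a constant error can be subtracted.

Fix a \textit{mesh} $h\in(0,1]$, and let $\theta_1,\dots,\theta_m$ be independent and uniform on $[0,h)$. Define
\begin{equation}\label{eq:stagger}
\hat f_j(x):=\min_{t\in\theta_j+h\mathbb Z}\big\{t-1+e^{-t}(1+x)\big\}-\mu,\qquad \mu:=\log\frac{\sinh(h/2)}{h/2}.
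\end{equation}
Then $\hat f_j(x)=s+e_j(s)$, where
\[
e_j(s):=\psi(s-\theta_j)-\mu,\qquad \psi(r):=\min_{i\in\mathbb Z}\varphi(r-ih).
\]
The term $\mu$ only shifts the objective, so the optimal portfolios are those obtained from true supporting hyperplanes.

\begin{lemma}[Unbiased Periodic Error]\label{lem:basic}
The following statements hold.

$(i)$ The function $e_j$ has period $h$, and $\E e_j(s)=0$ for every $s\in\R$.

$(ii)$ $|e_j(s)|\le h^2/2$ and $|e_j(s)-e_j(s')|\le\min\{h^2,h|s-s'|\}$.

$(iii)$ The function $s\mapsto s+e_j(s)$ is nondecreasing.

$(iv)$ On $[x_{\min},x_{\max}]$, the function $\hat f_j$ is the minimum of at most $\lceil\Lambda/h\rceil+1$ hyperplanes.
\end{lemma}

\begin{proof}
Let $r_0:=\log\big(h/(1-e^{-h})\big)=h/2-\mu$, so that $0<r_0\le h/2$. The difference $\varphi(r)-\varphi(r-h)=e^r(1-e^{-h})-h$ has the sign of $r-r_0$. By convexity of $\varphi$, it follows that $\psi=\varphi$ on the period $[r_0-h,r_0]$. Hence
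\[
\int_{r_0-h}^{r_0}\psi(r)\,dr=e^{r_0}(1-e^{-h})-h-h(r_0-h/2)=h\mu,
\]
which proves $(i)$. On this period, $|\varphi'|\le\max\{1-e^{-h},e^{h/2}-1\}\le h$. As $\psi$ vanishes on $h\mathbb Z$, both $\psi$ and its mean $\mu$ lie in $[0,h^2/2]$, and $(ii)$ follows. Part $(iii)$ holds because every tangent is increasing. Part $(iv)$ holds because each tangent is the lowest one on an $s$-interval of length $h$.
\end{proof}

\begin{remark}
With ratio $e^h$ between successive values of $1+x$, Algorithm~1 of \cite{hsieh} uses $\lceil\Lambda/h\rceil+1$ hyperplanes and has error $\max\psi$. Since $|e_j|\le\max\psi$, staggering with $\widehat\cP=\cP$ meets that guarantee for every outcome of the shifts.
\end{remark}

\subsection{General Polyhedral Ambiguity}
Let $\sigma$ be uniform on $\{-1,1\}^m$, and put
\[
\mathcal R(\cP):=\E\max_{p\in\cP}|\sigma^\top p|,\qquad\rho(\cP):=\max_{p\in\cP}\|p\|_2.
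\]

\begin{theorem}[Cancellation for Polyhedral Ambiguity]\label{thm:poly}
Use \eqref{eq:stagger} with $\widehat\cP=\cP$. With probability at least $1-e^{-n}$,
\[
\max_{K\in\cK}|\hat g(K)-g(K)|\le h^2\Big(\mathcal R(\cP)+C\rho(\cP)\sqrt{n\log\big(m(2+\Lambda/h)\big)}\Big),
\]
where $C$ is absolute.
\end{theorem}

\begin{proof}
The error at $K$ is at most $Y(K):=\max_{p\in\cP}|\sum_jp_je_j(q_j(K))|$. For fixed $K$, the variables $e_j(q_j(K))$ are independent, centered and bounded by $h^2/2$. Symmetrization and contraction give $\E Y(K)\le h^2\mathcal R$. Moreover, $Y(K)$ is a convex $\rho$-Lipschitz function of these variables. By (F3),
\[
\Pr\big(Y(K)>h^2(\mathcal R+t\rho)\big)\le e^{-t^2/2}.
\]
Divide $I$ into $J:=\lceil\Lambda\sqrt m/h\rceil$ equal parts. Comparing each $q_j(K)$ with each division point amounts to testing at most $mJ$ affine inequalities in $K\in\R^n$. These have at most $(mJ+1)^n$ joint outcomes. Choose one $K\in\cK$ for each outcome that occurs. By Lemma~\ref{lem:basic}$(ii)$, portfolios with the same outcome have values of $Y$ within $h^2/\sqrt m\le h^2\rho$ of each other. A union bound with $t^2=2n(1+\log(mJ+1))$ completes the proof.
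\end{proof}

\begin{example}[Finitely Many Candidate Distributions]
Let $\cP$ be the convex hull of $J$ distributions whose entries are $O(1/m)$. Then $\rho=O(m^{-1/2})$ and $\mathcal R\le\rho\sqrt{2\log(2J)}$. Up to logarithms, the error bound falls from $h^2$ to $h^2\sqrt{n/m}$.
\end{example}

\subsection{Box Ambiguity and Balance Constraints}
For the box of relative radius $\gamma$ about the uniform distribution, $\mathcal R(\cP)$ tends to $\gamma$ as $m\to\infty$. Theorem~\ref{thm:poly} then gains only a constant factor. The difficulty arises when many scenarios have the same portfolio return, since the minimizing distribution can then favor those whose errors happen to be negative. We shall exclude such distributions and keep the true worst cases $p^K$.

\begin{lemma}[Uniform Cancellation]\label{lem:uniform}
There is an absolute constant $C_0\ge2$ with the following property. For a box, put
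\[
\beta:=C_0h^2\|u\|_2\sqrt{n\log(2+\Lambda/h)}.
\]
With probability at least $1-e^{-n}$, we have $|\sum_jw^H_je_j(s_j)|\le\beta$ simultaneously for all halfspaces $H$ and all $s\in\{q(K):K\in\cK\}\cup\{\nu\mathbf 1:\nu\in\R\}$.
\end{lemma}

\begin{proof}
By periodicity, we may restrict $\nu$ to $[0,h]$. Let $\pi$ put mass $\pi_j:=u_j^2/\|u\|_2^2$ at $x^j$. Define
\begin{gather*}
Y_{H,s}:=\frac{1}{h^2\|u\|_2}\sum_jw^H_je_j(s_j),\\
\operatorname{dist}\big((H,s),(H',s')\big)^2:=\pi(H\triangle H')+\sum_j\pi_j\min\{1,|s_j-s_j'|/h\}.
\end{gather*}
This pseudometric has diameter at most $\sqrt2$. By Lemma~\ref{lem:basic}$(ii)$,
\[
|w^H_je_j(s_j)-w^{H'}_je_j(s'_j)|\le u_jh^2\Big(1_{H\triangle H'}(x^j)+\min\{1,|s_j-s_j'|/h\}\Big).
\]
The squares of the right-hand sides sum to at most $2h^4\|u\|_2^2\operatorname{dist}^2$. The differences on the left are independent and centered, so Hoeffding's inequality gives the hypothesis of (F1).

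Next we bound the covering numbers. Let $r$ be uniform on $I$ and let $x\sim\pi$ be independent of $r$. The halfspaces $\{(x,y):y\le1+K^\top x\}$ and $\{(x,y):y\le1+K'^\top x\}$ of $\R^{n+1}$ disagree at $(x,e^r)$ with probability $\sum_j\pi_j|q_j(K)-q_j(K')|/\Lambda$. Apply (F2) to these halfspaces at scale $\min\{1,h\delta^2/(2\Lambda)\}$, and to the sets $H$ at scale $\delta^2/2$. For $\nu$, use a grid of spacing $h\delta^2/2$. This gives
\[
\log\mathcal N(\delta)\le Cn\log\big(C(2+\Lambda/h)/\delta\big),\qquad0<\delta\le\sqrt2,
\]
with $C$ absolute. The integral in (F1) is thus at most $C\sqrt{n\log(2+\Lambda/h)}$. Take $t^2=n+2$ in (F1), and bound $|Y_{H,s}|$ at one fixed index by $\sqrt2\,t$ using Hoeffding's inequality. The total failure probability is at most $4e^{-n-2}\le e^{-n}$.
\end{proof}

With $Q:=\lceil\sqrt m\,\rceil$, define the \textit{balanced box}
\begin{equation}\label{eq:balance}
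\widehat\cP:=\Big\{p\in\cP:\ \sum_jp_je_j(ih/Q)\ge-\beta,\quad i=1,\dots,Q\Big\}.
\end{equation}
These $Q$ inequalities add $Q$ multipliers to Problem~\ref{prob:lp}. Algorithm~\ref{alg} collects the steps. Neither the tangent points nor the balance constraints depend on the return vectors.

\begin{algorithm}[h!]
\caption{Staggered Hyperplanes for a Box}\label{alg}
\begin{algorithmic}[1]
\Require A box $(l,u)$, the interval $[x_{\min},x_{\max}]$, and a mesh $h\in(0,1]$
\State Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $[0,h)$
\State For each $j$, keep the hyperplanes in \eqref{eq:stagger} that are needed on $[x_{\min},x_{\max}]$
\State Form the balanced box \eqref{eq:balance}
\State \Return Problem~\ref{prob:lp} with these data
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cancellation for Box Ambiguity]\label{thm:box}
With probability at least $1-e^{-n}$, the set $\widehat\cP$ in Algorithm~\ref{alg} is nonempty and
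\[
g(K)-4\beta\le\hat g(K)\le g(K)+\beta\qquad\text{for all }K\in\cK.
\]
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:uniform}. Fix $K$, write $q_j=q_j(K)$, and take $p^K$ and $\nu$ from Lemma~\ref{lem:worst}. Since $p^K$ is a convex combination of vectors $w^H$,
\begin{equation}\label{eq:pK}
\Big|\sum_jp^K_je_j(q_j)\Big|\le\beta,\qquad\Big|\sum_jp_j^Ke_j(t)\Big|\le\beta\quad\text{for all }t\in\R.
\end{equation}
The second bound shows that $p^K\in\widehat\cP$. The first then gives $\hat g(K)\le g(K)+\beta$.

Now let $p\in\widehat\cP$. By periodicity and the Lipschitz bound,
\[
\sum_jp_je_j(\nu)\ge-\beta-h^2/Q\ge-2\beta,
\]
where we used $\|u\|_2\ge m^{-1/2}$ and $C_0\geq2$. The functions $F_j(s):=s+e_j(s)$ are nondecreasing. Hence \eqref{eq:exchange} and \eqref{eq:pK} yield
\begin{align*}
\sum_jp_jF_j(q_j)&\ge\sum_jp^K_jF_j(q_j)+\sum_jp_je_j(\nu)-\sum_jp^K_je_j(\nu)\\
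&\ge(g(K)-\beta)-2\beta-\beta .
\end{align*}
Minimizing over $p\in\widehat\cP$ proves the lower bound.
\end{proof}

\subsection{Performance of the Computed Portfolio}
Without ambiguity, the loss of the computed portfolio is smaller than the uniform error suggests. The proof is a standard localization argument.

\begin{theorem}[Fast Rate Without Ambiguity]\label{thm:fast}
Use \eqref{eq:stagger} with $\widehat\cP=\cP=\{\overline p\}$. With probability at least $1-e^{-n}$, every maximizer $K_h$ of $\hat g$ on $\cK$ satisfies
\[
g^*-g(K_h)\le Ch^2n\max_j\overline p_j .
\]
\end{theorem}

\begin{proof}
Let $K^*$ maximize $g$, and use the seminorm $\|K\|^2:=\sum_j\overline p_j(K^\top x^j)^2$. Since $f''\le-(1+x_{\max})^{-2}$, first-order optimality gives $g^*-g(K)\ge c_1\|K-K^*\|^2$ on $\cK$, with $c_1:=\frac12(1+x_{\max})^{-2}$.

Put $Y:=\hat g-g$. The increment $Y(K)-Y(K')$ is a sum of independent centered terms, the $j$th bounded by $h\overline p_j|(K-K')^\top x^j|/(1+x_{\min})$. The squares of these bounds sum to at most $Ch^2\|K-K'\|^2\max_j\overline p_j$. A ball of radius $r$ has covering numbers at most $(3r/\delta)^n$ for $\delta\le r$. So for each fixed $r$, Hoeffding's inequality and (F1) give, with probability at least $1-e^{-n}$,
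\[
|Y(K)-Y(K^*)|\le Ar\quad\text{whenever }\|K-K^*\|\le r,\qquad A:=Ch\sqrt{n\max_j\overline p_j}.
\]
Take $r:=2A/c_1$. At distance exactly $r$ from $K^*$, we have $\hat g(K)-\hat g(K^*)\le Ar-c_1r^2<0$. As $\hat g$ is concave, $K_h$ lies inside the ball. Therefore $g^*-g(K_h)\le Y(K_h)-Y(K^*)\le 2A^2/c_1$.
\end{proof}

\begin{remark}
For equally likely scenarios, the mesh $h=\min\{1,c\sqrt{\varepsilon m/n}\}$ gives an $\varepsilon$-optimal portfolio with $O(m+\sqrt{mn/\varepsilon})$ hyperplanes.
\end{remark}

\section{Optimal Total Number of Hyperplanes}
We return to uniform accuracy. The first lemma below handles very long scenario lists by sampling. The second limits how much cancellation any choice of hyperplanes can achieve.

\subsection{Reduction of the Scenario List}

\begin{lemma}[Sampling a Box]\label{lem:sample}
Consider a box of mass $\kappa$ and an integer $m'\ge1$. There is a box of mass $\kappa$ on at most $2m'$ of the scenarios, repetitions allowed, whose robust growth rate $g'$ satisfies $|g'-g|\le C\kappa\sqrt{n/m'}$ on $\cK$. If the first box has $l=u$, so does the second.
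\end{lemma}

\begin{proof}
Regard $l$, $u$ and $p^K$ as measures on $\R^n$, and let $H_r:=\{x:K^\top x\le e^r-1\}$. Considering $r<\nu$ and $r\ge\nu$ in Lemma~\ref{lem:worst} shows that $p^K(H_r)=\min\{u(H_r),1-l(H_r^c)\}$. Hence
\[
g(K)=f(x_{\max})-\int_I\min\{u(H_r),1-l(H_r^c)\}\,dr .
\]
Using (F2), replace each nonzero measure among $l$ and $u-l$ by $m'$ equal atoms with the same total mass. The resulting box is nonempty, and the integrand changes by at most $C\kappa\sqrt{n/m'}$.
\end{proof}

\subsection{A Limit on Cancellation}
A \textit{breakpoint} of a continuous piecewise affine function is a point where its slope changes. A minimum of $M$ hyperplanes has at most $M-1$ breakpoints.

In the next construction, each binary digit of a portfolio weight controls its own group of $D$ scenarios. Choosing the digit well gains about $\sqrt D$ times the error of one scenario. A weight has logarithmically many usable digits, and this accounts for the logarithm in \eqref{eq:Phi}.

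\begin{lemma}[Scenarios That Require Many Breakpoints]\label{lem:lower}
There is $c_*\in(0,1)$, depending only on $x_{\max}$, with the following property. Let $n_0,T,D,d,k$ be positive integers with $D\le\binom dk$ and $n_0+T(d+1)\le n$. Put $m_0:=n_0TD$ and $\cK:=[0,1/n]^n$. Then there are nonnegative vectors $x^1,\dots,x^{m_0}$, with $K^\top x^j\le x_{\max}$ on $\cK$, for which the following holds.

Suppose that $16^TD\varepsilon^2\le c_*^k$, and that continuous piecewise affine functions $\hat f_j$ satisfy
\[
|\mathcal E(K)|\le\varepsilon\ \text{ on }\cK,\qquad\mathcal E(K):=\frac1{m_0}\sum_j(\hat f_j-f)(K^\top x^j).
\]
Then at least half of the $\hat f_j$ have more than $c_*^kD^{-1/4}\varepsilon^{-1/2}$ breakpoints.
\end{lemma}

\begin{proof}
\textit{The scenarios.} Let $\eta:=x_{\max}/(k+2)$. Multiply the weights by $n\eta$, so that each ranges over $[0,\eta]$. Name $n_0+T(d+1)$ of the rescaled weights $\xi_a$ and $v_{i,s}$, where $1\le a\le n_0$, $1\le i\le T$ and $0\le s\le d$. Fix $D$ distinct $k$-element subsets $S$ of $\{1,\dots,d\}$. For each triple $j=(a,i,S)$, define $x^j$ by
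\[
K^\top x^j=2^{i-T}\xi_a+v_{i,0}+\sum_{s\in S}v_{i,s}\in[0,x_{\max}].
\]
We say that this scenario belongs to \textit{round} $i$.

\textit{The test portfolios.} Let $0<\delta\le2^{-T}\eta$, to be chosen later. For bits $\sigma_{a,i},\tau_{i,s}\in\{0,1\}$ and numbers $\omega_i\in[0,\eta/2]$, set
\[
\xi_a=\delta\sum_{i=1}^T2^{T-i}\sigma_{a,i},\qquad v_{i,0}=\omega_i+\delta\tau_{i,0},\qquad v_{i,s}=\eta\tau_{i,s}\quad(s\ge1).
\]
All these values lie in $[0,\eta]$. The portfolio return in scenario $(a,i,S)$ becomes
\begin{equation}\label{eq:return}
z_{a,i}+\omega_i+\zeta_{a,i}+\delta\sigma_{a,i}+\delta\tau_{i,0}+\eta\sum_{s\in S}\tau_{i,s},
\end{equation}
where $z_{a,i}:=\delta\sum_{i'<i}2^{i-i'}\sigma_{a,i'}$ and $\zeta_{a,i}:=\delta\sum_{i'>i}2^{i-i'}\sigma_{a,i'}\in[0,\delta)$.

Call $\omega_i$, $\tau_i:=(\tau_{i,s})_s$ and $(\sigma_{a,i})_a$ the \textit{controls} of round $i$. Let $V_i$ be the average of $\mathcal E$ over independent uniform controls in rounds $i+1,\dots,T$. It is a function of the controls of rounds $1,\dots,i$. We have $V_0\ge-\varepsilon$ and $V_T=\mathcal E\le\varepsilon$.

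Call scenario $j$ \textit{light} if $\hat f_j$ has at most $\eta/(12(k+1)\delta)$ breakpoints. Let $L_i$ be the number of light scenarios in round $i$. We claim that, whatever the controls of the earlier rounds, those of round $i$ can be chosen so that
\begin{equation}\label{eq:gain}
V_i\ge V_{i-1}+\frac{b_k\delta^2L_i}{4m_0\sqrt D},\qquad b_k:=\frac{(k+1)!\,\eta^k}{(2e)^{k+1}(1+x_{\max})^{k+2}}.
\end{equation}

\textit{Proof of the claim.} Fix the earlier controls, and with them the numbers $z_{a,i}$. Every scenario involves exactly one $\xi_a$. Therefore
\[
V_i=A(\omega_i,\tau_i)+\sum_a\big(\sigma_{a,i}-\tfrac12\big)B_a(\omega_i,\tau_i)
\]
for some functions $A$ and $B_a$, where $A$ has mean $V_{i-1}$. Choosing each $\sigma_{a,i}$ according to the sign of $B_a$ gives
\begin{equation}\label{eq:greedy}
\E_{\omega_i,\tau_i}\max_{(\sigma_{a,i})_a}V_i=V_{i-1}+\frac12\sum_a\E_{\omega_i,\tau_i}|B_a|.
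\end{equation}

Fix $\omega_i$ for the moment. Only scenarios of round $i$ depend on $\tau_i$, and scenario $(a,i,S)$ depends only on the bits of $\tau_i$ indexed by $\{0\}\cup S$. So $B_a$ is a polynomial of degree at most $k+1$ in $\tau_i$. The sets $S$ are distinct and have equal size. Hence only scenario $j=(a,i,S)$ contributes to the Fourier--Walsh coefficient of $B_a$ at $\{0\}\cup S$. Write $\Delta_tF(x):=F(x+t)-F(x)$. By \eqref{eq:return}, that coefficient equals
\begin{equation}\label{eq:coef}
\pm\frac{1}{2^{k+1}m_0}\,\E_{\zeta_{a,i}}\Big[\Delta_\delta^2\Delta_\eta^k(\hat f_j-f)(z_{a,i}+\omega_i+\zeta_{a,i})\Big].
\end{equation}

Call $j$ \textit{clean} if $\hat f_j$ has no breakpoint in any of the intervals
\[
z_{a,i}+\omega_i+r\eta+[0,3\delta],\qquad r=0,1,\dots,k.
\]
For a clean scenario, $\Delta_\delta^2\hat f_j$ vanishes at each point $z_{a,i}+\omega_i+\zeta_{a,i}+r\eta$, so $\hat f_j$ drops out of \eqref{eq:coef}. The quantity $\Delta_\delta^2\Delta_\eta^kf$ is $\delta^2\eta^k$ times an average of $f^{(k+2)}$. This derivative has constant sign and modulus at least $(k+1)!/(1+x_{\max})^{k+2}$. Let $G_a\le D$ be the number of clean scenarios $(a,i,S)$. Parseval's identity and (F4) give
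\[
\E_{\tau_i}|B_a|\ge\frac{b_k\delta^2}{m_0}\sqrt{G_a}\ge\frac{b_k\delta^2G_a}{m_0\sqrt D}.
\]

Now average over $\omega_i$. A given breakpoint falls in one of the $k+1$ intervals with probability at most $6(k+1)\delta/\eta$. A light scenario is thus clean with probability at least $1/2$, and $\sum_a\E G_a\ge L_i/2$. Substituting in \eqref{eq:greedy} shows that \eqref{eq:gain} holds on average. It therefore holds for some choice of the controls.

\textit{Conclusion.} Choose the controls round by round and add the inequalities \eqref{eq:gain}. Since $V_T-V_0\le2\varepsilon$, the fraction of light scenarios is at most $8\varepsilon\sqrt D/(b_k\delta^2)$. Take
\[
\delta:=4\big(\varepsilon\sqrt D/b_k\big)^{1/2},
\]
which makes this bound equal to $1/2$. The requirement $\delta\le2^{-T}\eta$ is equivalent to $16^TD\varepsilon^2\le b_k^2\eta^4/256$. When it holds, at least half of the $\hat f_j$ have more than
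\[
\frac{\eta\sqrt{b_k}}{48(k+1)}\,D^{-1/4}\varepsilon^{-1/2}
\]
breakpoints. Finally, $(k+1)!\ge(k+2)^ke^{-k-2}$. Thus $b_k^2\eta^4/256$ and $\eta\sqrt{b_k}/(48(k+1))$ are both at least $c_*^k$ for all $k\ge1$, provided $c_*$ is small enough.
\end{proof}

\subsection{Determination of the Optimal Order}

\begin{theorem}[Optimal Total Number of Hyperplanes]\label{thm:main}
Let $\Phi$ be given by \eqref{eq:Phi}.

$(i)$ Let $\varepsilon\in(0,1]$. For every instance with a box of mass $\kappa$, there is an $\varepsilon$-accurate linear program of the form of Problem~\ref{prob:lp} with at most $C\Phi(m,n,\varepsilon/\kappa)$ hyperplanes. Its scenarios are taken from the given list, repetitions allowed. Apart from $K$ and the description of $\cK$, its numbers of variables and constraints obey the same bound. If there is no ambiguity, its objective has the form
\begin{equation}\label{eq:sum}
\hat g(K)=\sum_{j=1}^m\overline p_j\hat f_j(K^\top x^j)
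\end{equation}
with concave piecewise affine $\hat f_j$ that have at most $C\Phi(m,n,\varepsilon)$ breakpoints in total.

$(ii)$ For every $\alpha>0$ there are $c,\varepsilon_0>0$, depending only on $\alpha$ and $x_{\max}$, such that the following holds for all $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-\alpha}$ and $m\ge1$. There is an instance with no ambiguity for which any continuous piecewise affine functions $\hat f_j$ that make \eqref{eq:sum} $\varepsilon$-accurate have at least $c\,\Phi(m,n,\varepsilon)$ breakpoints in total.
\end{theorem}

\begin{proof}
$(i)$ After renaming $\varepsilon/\kappa$ as $\varepsilon$, we must attain error $\kappa\varepsilon$ with $O(\Phi(m,n,\varepsilon))$ hyperplanes. In each construction below, the number of remaining variables and constraints is at most a constant times the number of scenarios used, which is at most the number of hyperplanes.

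First, take $h=\sqrt\varepsilon$ and $\widehat\cP=\cP$. By Lemma~\ref{lem:basic}, this attains error $\varepsilon/2$ with $O(m\varepsilon^{-1/2})$ hyperplanes.

Second, replace scenario $j$ by $\lceil mu_j/\kappa\rceil$ copies, dividing $l_j$ and $u_j$ equally among them. This leaves $g$ unchanged. There are now at most $2m$ scenarios, and $\|u\|_2\le\kappa/\sqrt m$. Apply Theorem~\ref{thm:box} with
\[
1/h:=A\Big(1+\big(\chi\log(2+\chi)\big)^{1/4}\Big),\qquad A\ge1.
\]
Since $\log(2+\Lambda/h)\le C\log(2+A)\log(2+\chi)$, with positive probability the error is at most
\[
4\beta\le4C_0\kappa\varepsilon h^2\sqrt{\chi\log(2+\Lambda/h)}\le C\kappa\varepsilon A^{-2}\sqrt{\log(2+A)}.
\]
For a large constant $A$, this is at most $\kappa\varepsilon/2$. The number of hyperplanes is
\begin{equation}\label{eq:count}
O\Big(m+m\big(\chi\log(2+\chi)\big)^{1/4}\Big).
\end{equation}
If $\chi\ge1$, this is within a constant factor of the second term of $\Phi$ and at most a constant times the third. The better of the two constructions then has $O(\Phi)$ hyperplanes.

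If $\chi<1$, then $\Phi\ge cn/\varepsilon^2$. Use Lemma~\ref{lem:sample} to pass to $m''=O(n/\varepsilon^2)$ scenarios with error $\kappa\varepsilon/2$, and apply the second construction to them. The count \eqref{eq:count} for the new list is $O(m''+n/\varepsilon^2)=O(\Phi)$.

Without ambiguity, $\widehat\cP$ is a single point in every case. Collecting the terms that belong to the same original scenario gives \eqref{eq:sum}.

$(ii)$ Put $k:=\lceil4/\alpha\rceil$ and $d:=k\lceil\varepsilon^{-2/k}\rceil$, so that $\binom dk\ge(d/k)^k\ge\varepsilon^{-2}$. Let $D_*:=c_*^k/(16\varepsilon^2)$. For small $\varepsilon_0$ we have $D_*>1$ and $n\ge2$. Define
\begin{gather*}
n_0:=\min\{m,\lfloor n/2\rfloor\},\qquad R:=\min\{m/n_0,D_*\},\qquad T_*:=\Big\lfloor\log_{16}\frac{c_*^k}{R\varepsilon^2}\Big\rfloor,\\
T:=\min\{T_*,\lfloor R\rfloor\},\qquad D:=\lfloor R/T\rfloor .
\end{gather*}
All five numbers are at least one. They satisfy $R/2\le TD\le R$ and $16^TD\varepsilon^2\le c_*^k$. In particular, $D\le\varepsilon^{-2}\le\binom dk$ and $T\le\log(1/\varepsilon)$. As $d=O(\varepsilon^{-\alpha/2})$, we also have $T(d+1)\le n/2$ for small $\varepsilon_0$. So Lemma~\ref{lem:lower} applies, with $m_0=n_0TD\le m$ equally likely scenarios. If $m_0<m$, repeat one scenario and divide its probability among the copies. Merging the functions of these copies creates no new breakpoints.

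By the lemma, the total number of breakpoints is at least
\begin{equation}\label{eq:total}
\tfrac12m_0c_*^kD^{-1/4}\varepsilon^{-1/2}\ge c\,n_0R^{3/4}T^{1/4}\varepsilon^{-1/2}.
\end{equation}
Note that $R>1$ implies $n_0=\lfloor n/2\rfloor\ge n/3$. There are three cases.
\begin{itemize}
\item If $R=D_*$, then \eqref{eq:total} is at least $cn/\varepsilon^2$.
\item If $R=m/n_0$ and $T=\lfloor R\rfloor$, then \eqref{eq:total} is at least $cm\varepsilon^{-1/2}$.
\item If $R=m/n_0$ and $T=T_*<\lfloor R\rfloor$, then $\chi\le3/(R\varepsilon^2)\le3\cdot16^{T+1}c_*^{-k}$. Hence $T\ge c\log(2+\chi)$, and \eqref{eq:total} is at least $cm(\chi\log(2+\chi))^{1/4}$.
\end{itemize}
Each of these bounds is at least $c\,\Phi(m,n,\varepsilon)$.
\end{proof}

\begin{example}[Comparison of Counts]
Let $n$ be of order $1/\varepsilon$ and $\kappa\le2$. The orders of the total number of hyperplanes are as follows.
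\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & Algorithm 1 of \cite{hsieh} & Sampling, then \cite{hsieh} & Theorem~\ref{thm:main}\\
\hline
$\varepsilon^{-1}$ & $\varepsilon^{-3/2}$ & $\varepsilon^{-3/2}$ & $\varepsilon^{-3/2}$\\
$\varepsilon^{-2}$ & $\varepsilon^{-5/2}$ & $\varepsilon^{-5/2}$ & $\varepsilon^{-9/4}\log^{1/4}(1/\varepsilon)$\\
$\varepsilon^{-3}$ & $\varepsilon^{-7/2}$ & $\varepsilon^{-7/2}$ & $\varepsilon^{-3}$\\
$\varepsilon^{-4}$ & $\varepsilon^{-9/2}$ & $\varepsilon^{-7/2}$ & $\varepsilon^{-3}$\\
\hline
\end{tabular}
\end{center}
In general, a bounded number of hyperplanes per scenario attains accuracy $\sqrt{n/m}$, which is the usual bound on the sampling error of $m$ observations.
\end{example}

\begin{remark}[Lifted Programs]
For $m\ge n/\varepsilon^2$, the proof of $(ii)$ shows that at least $m_0/2\ge cn/\varepsilon^2$ of the $\hat f_j$ are not affine. Each of them needs at least one inequality, even if it is described with its own auxiliary variables. In this range, scenario-by-scenario lifting cannot improve the order in $(i)$.
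\end{remark}

\begin{remark}[Positive Radius]
Part $(ii)$ extends to each relative radius $\gamma<1$ for programs with $\widehat\cP=\cP$. Take the instance for tolerance $2\varepsilon/(1-\gamma)$, halve its probabilities, and add a scenario $x^0=0$ of probability $1/2$. Then $p_1,\dots,p_m$ vary independently over their intervals. Consequently $g=(1-\gamma)\sum_{j\ge1}\overline p_jq_j$ and
\[
\hat g=\hat f_0(0)+\sum_{j\ge1}\overline p_j(y_j-\gamma|y_j|),\qquad y_j:=\hat f_j(K^\top x^j)-\hat f_0(0).
\]
The $j$th term has at most $2M_j$ breakpoints. Hence $\sum_jM_j\ge c\,\Phi$, with $c$ and $\varepsilon_0$ now depending on $\gamma$ too. We claim no lower bound when $\widehat\cP$ is an arbitrary polyhedron, since that polyhedron could itself encode a lifted program.
\end{remark}

\begin{remark}[Few Assets]
Some lower bound on $n$ is needed in $(ii)$. A polynomial of degree $r=O(\log(1/\varepsilon))$ approximates $f$ to within $\varepsilon/4$. By Carath\'eodory's theorem, $\binom{n+r}{n}$ reweighted scenarios reproduce all moments of $\overline p$ up to degree $r$. So if $n=o(\log(1/\varepsilon))$ and there is no ambiguity, $\varepsilon^{-1/2-o(1)}$ hyperplanes suffice for every $m$.

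Conversely, suppose $n/\log(1/\varepsilon)\to\infty$. Take $n_0=d+1=\lfloor n/2\rfloor$. The least $k$ with $\binom dk\ge\varepsilon^{-2}$ is $o(\log(1/\varepsilon))$. Lemma~\ref{lem:lower} with $T=1$ and $D=\lfloor c_*^k/(16\varepsilon^2)\rfloor$ then forces $n\varepsilon^{-2+o(1)}$ breakpoints. The worst-case exponent thus changes from $1/2$ to $2$ when $n$ is of order $\log(1/\varepsilon)$.
\end{remark}

\section{Conclusions and Future Work}
Approximating every scenario optimally does not give the smallest hyperplane approximation of the robust log-optimal portfolio problem. Staggered tangents and a few balance constraints reduce the total from $m/\sqrt\varepsilon$ to $O(\Phi)$ for box ambiguity, and this order is sharp under the conditions of Theorem~\ref{thm:main}$(ii)$. The results concern orders of growth. We have not computed the constant $C_0$ or tested the method on market data. Two questions remain open.

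\subsection{Balancing Other Polyhedra}
Theorem~\ref{thm:box} relies on the single threshold $\nu$ of a worst-case distribution in a box. With moment constraints, the threshold depends on the scenario. We do not know which polyhedra allow the term $\mathcal R(\cP)$ in Theorem~\ref{thm:poly} to be removed with few extra inequalities.

\subsection{Bounded Individual Returns}
The instances in Lemma~\ref{lem:lower} are long-only and cash-financed, and their portfolio returns lie in the prescribed interval. Individual asset returns, however, are as large as order $n$. If both leverage and individual returns are bounded, we expect a weaker dependence on $n$, and the optimal order remains to be found.

\end{document}
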